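\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\bar F}
\newcommand{\Ropt}{R^{\mathrm{opt}}}
\newcommand{\QEDA}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Monotonicity in the Data Cap and the Limits of Pay-As-You-Go Network Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-capped tariff charges a lump sum for an allowance and a per-unit fee beyond it. Wang, Ma and Xu proved that a congestible provider facing a free competitor earns the most with a zero cap and the least with a flat rate. They assumed power-law user values, independent of demand, and an exponential congestion model. That revenue falls monotonically between the two extremes was seen only in simulations. We keep the independence assumption and prove three stronger results.
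1) Optimal revenue is non-increasing in the cap whenever the value distribution has increasing price elasticity and congestion scales all demands by a common factor. Myerson regularity does not suffice.
2) For a monopoly in the exponential model, pay-as-you-go pricing is optimal among all mechanisms for every continuous value distribution. Among the congestion models with a common scaling factor, we characterize those with this property.
3) In the exponential model with a free competitor, a positive cap can beat every zero-cap tariff. We find the exact worst-case ratio over continuous distributions at each level of competition. It is at most $25/16$ and tends to $25/16$ as the competitor's congestion vanishes.
For a monopoly we also prove that optimal welfare is non-increasing in the cap, even when demand and value are correlated.
\end{abstract}

\section{Introduction}

Many Internet service providers (ISPs) sell access under a tariff with three parameters: a data cap, a lump-sum fee, and a per-unit fee for traffic above the cap. An unlimited cap gives a flat rate. A zero cap with no lump sum gives pay-as-you-go pricing. An ISP or a regulator who changes the cap needs to know how revenue and welfare respond once the fees and the network congestion have adjusted.

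Wang, Ma and Xu \cite{wmx} studied this question for users who differ in both demand and per-unit value. Let $R^*(g)$ be the largest equilibrium revenue under cap $g$, let $f^*(g)$ be the optimal lump sum, and let $R^*_\infty$ be the largest flat-rate revenue. Their main result \cite[Theorem~3]{wmx} is
\begin{equation}\label{eq:old}
R^*_\infty\le R^*(g)\le R^*(0)\quad\text{for all }g\ge0,\qquad f^*(0)=0 .
\end{equation}
It assumes that values are independent of demands and have distribution function $v^\beta$. It also assumes that congestion is proportional to load and reduces demand exponentially, which we call the \emph{exponential model}.

Two questions remain. First, (\ref{eq:old}) does not compare two intermediate caps, although practical decisions are usually of this kind. The simulations in \cite{wmx} show a decreasing curve, but the theorem only locates its extremes. Tariffs with different caps do not form nested families, so monotonicity is not automatic. Second, it is not known whether (\ref{eq:old}) survives without the power law, for instance in a market with separate business and residential segments.

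In this paper we answer both questions for one ISP and a free competitor. The revenue results assume that demand and value are independent and continuously distributed, and that congestion scales all demands by a common factor.
\begin{itemize}
\item We prove that $R^*(g)$ is non-increasing when the value distribution has increasing price elasticity (Theorem~\ref{thm:mono}). This covers all the power laws of \cite{wmx}, and every congestion function and level of competition. If demands have full support, the decrease is strict until the flat-rate level is reached. The proof constructs a tariff with the smaller cap explicitly. Monotonicity can fail for a Myerson-regular distribution (Proposition~\ref{prop:regular}).

\item For a monopoly, we show that pay-as-you-go is optimal for all distributions if and only if the slowdown is a concave function of the offered load (Theorem~\ref{thm:monopoly}). The exponential model meets this condition. There the power law can simply be deleted from (\ref{eq:old}), and the upper bound extends to menus and lotteries.

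\item In the exponential model with a competitor of finite congestion $q_0$, we determine the smallest constant $\Gamma(q_0)$ such that $R^*(g)\le\Gamma(q_0)R^*(0)$ for all capacities and distributions (Theorem~\ref{thm:gap}). It lies in $(1,25/16]$ and bounds the gain of every mechanism over pay-as-you-go.

\item For a monopoly, we prove that optimal welfare is non-increasing in the cap for every joint density of demand and value (Theorem~\ref{thm:welfare}).
\end{itemize}

\section{Related Work}

The analysis of two-part tariffs goes back to Oi \cite{oi}. Tariffs with an allowance are called two-part in \cite{wmx} and three-part in much of the literature. Fibich \textit{et al.} \cite{fibich} computed optimal three-part tariffs by showing that a global profit bound is attained. Bhargava and Gangwar \cite{bg} showed that an allowance adds no profit to a two-part tariff under increasing price elasticity, while it can help in multimodal markets. Wang \textit{et al.} \cite{wgh} optimized the cap and fees of rollover plans at an exogenous service quality. These works identify the best tariff. We order the revenues of all caps, including suboptimal ones, with congestion determined in equilibrium.

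The closest work is \cite{wmx}, whose model we use. Its corrected version proves (\ref{eq:old}) by comparing tariffs on users of equal demand and then noting that less load means less congestion. We borrow both ideas. The comparison tariff in \cite{wmx} is pay-as-you-go and may depend on the user's demand. To compare two positive caps we need a single tariff, with a prescribed cap, that serves all demands at once.

In mechanism design, Malakhov and Vohra \cite{mv} and Devanur \textit{et al.} \cite{dhp} studied buyers with a private per-unit value and a private demand, without congestion. We use the payment identity and the concave-envelope method of Myerson \cite{myerson}, in the marginal-revenue form of Bulow and Roberts \cite{br}. With these tools the optimality of one price for a regular distribution is routine. For irregular distributions, rationing can beat a single price \cite{wilson,lm}. Elmachtoub and Shi \cite{es} showed that deterministic static prices in a loss system with $C$ servers earn a tight fraction $C/(2C-1)$ of a concave-envelope benchmark. Bergemann \textit{et al.} \cite{bcwz} bounded the loss of two-part tariffs under convex production costs. In our setting congestion reduces the volume that every subscriber receives. We find that this can remove the gain from rationing altogether, and we measure how much of the gain a free competitor restores.

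\section{Model}

\subsection{Users and Tariffs}

There is a unit mass of users. A user has a desirable demand $u\in[0,1]$ and a per-unit value $v\in[0,1]$. Except in Section~\ref{sec:welfare}, $u$ and $v$ are independent, with continuous distribution functions $F_u$ and $F$. We write $\bF=1-F$ and $\bar u=\E u$.

\begin{assumption}\label{ass:tech}
At congestion $q\ge0$, a user can consume at most $us(q)$. The function $s$ is continuous and strictly decreasing, with $s(0)=1$ and $s(\infty)=0$. The load that produces congestion $q$ is $L(q)$, where $L$ is continuous and strictly increasing with $L(0)=0$.
\end{assumption}

Assumption~\ref{ass:tech} is in force unless stated otherwise. The exponential model is the case $s(q)=e^{-q}$ and $L(q)=cq$, where $c>0$ is the capacity.

A tariff $\theta=(g,f,p)\in\mathbb R_+^3$ charges $f+p(y-g)^+$ for $y$ units, and a subscriber's utility is $vy$ minus this charge. Pay-as-you-go tariffs have the form $(0,0,p)$. Any $g\ge1$ gives a flat rate. Instead of subscribing, a user may take a free provider with fixed congestion $q_0\in(0,\infty]$ and obtain $vus_0$, where $s_0=s(q_0)$. The case $q_0=\infty$ is a \emph{monopoly}.

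Fix a congestion level $q<q_0$, and put $s=s(q)$ and $\sigma=s_0/s\in[0,1)$. The users with $us=z>0$ form \emph{class} $z$. Their outside option is worth $v\sigma z$. We call the class \emph{split} if $z>g$ and $f<p(g-\sigma z)$, and \emph{pooled} otherwise. Define
\[
\omega=\frac{f+p(z-g)^+}{(1-\sigma)z},\qquad\text{and for a split class}\qquad a=\frac{f}{g-\sigma z}<p .
\]
A class with $z>g$ is split exactly when $\omega<p$.

\begin{lemma}\label{lem:response}
Apart from a null set of users, the following holds. In a pooled class, users with $v>\omega$ consume $z$ and the others consume nothing from the ISP. In a split class, users with $v>p$ consume $z$, users with $a<v<p$ consume $g$, and the others leave. The average revenue and load of the class are therefore
\begin{align}
R_z&=(1-\sigma)z\,\omega\bF(\omega), & D_z&=z\bF(\omega) &&\text{(pooled)},\label{eq:pooled}\\
R_z&=f\bF(a)+p(z-g)\bF(p), & D_z&=g\bF(a)+(z-g)\bF(p) &&\text{(split)}.\label{eq:split}
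\end{align}
\end{lemma}

\subsection{Congestion Equilibrium}

Let $R(\theta,q)$ and $D(\theta,q)$ be the expectations of $R_{us}$ and $D_{us}$ over $u$. A level $q<q_0$ is an \emph{equilibrium} if $D(\theta,q)=L(q)$, and we then write $R(\theta)=R(\theta,q)$. If there is no such level, the ISP becomes as congested as the free provider and $R(\theta)=0$. Set $R^*(g)=\sup_{f,p}R(g,f,p)$ and $R^*_\infty=R^*(1)$. Let $\Pi$ be the supremum of $R$ over pay-as-you-go tariffs.

\begin{lemma}\label{lem:eq}
For $q<q_0$, the functions $R(\theta,q)$ and $D(\theta,q)$ are jointly continuous and non-increasing in $q$. The load is non-decreasing in $g$ and non-increasing in $f$ and $p$. If $D(\theta,q)\le L(q)$, then $\theta$ has a unique equilibrium and $R(\theta)\ge R(\theta,q)$. The supremum $R^*(g)$ is attained.
\end{lemma}

By Lemma~\ref{lem:eq}, to improve on a tariff it is enough to earn more with no more load at that tariff's own equilibrium congestion.

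\subsection{General Mechanisms}

Our upper bounds hold against a stronger seller, who observes $u$ and offers each class its own menu. A menu entry may be a lottery over admission, volume and payment. A user who is not admitted takes the free provider.

\begin{definition}\label{def:mech}
An \emph{outcome} consists of a congestion level $q$ and measurable functions of $(u,v)$: an admission probability $\alpha\in[0,1]$, an expected volume $y\in[0,\alpha us(q)]$, and an expected payment $t\ge0$. They must satisfy $\E y=L(q)$ and, with $\Delta=y-\alpha us_0$,
\[
v\Delta(u,v)-t(u,v)\ge\max\{0,\ v\Delta(u,v')-t(u,v')\}\qquad\text{for all }u,v,v'.
\]
We denote by $\Ropt$ the supremum of $\E t$ over all outcomes.
\end{definition}

An equilibrium of any tariff, or of any menu of tariffs, is an outcome. In particular $\Pi\le R^*(0)$, and $R^*(g)\le\Ropt$ for all $g$.

\section{Revenue-Optimal Pricing}

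We first compare arbitrary caps under a condition on the value distribution. We then drop that condition, first for a monopoly and next under competition.

\subsection{Monotonicity in the Data Cap}

\begin{assumption}\label{ass:elastic}
$F$ has a positive continuous density on $(0,1)$, and the price elasticity $\eta(v)=vF'(v)/\bF(v)$ is strictly increasing there.
\end{assumption}

This is the strict form of the increasing generalized failure rate condition \cite{lariviere}. It holds for $F(v)=v^\beta$ with any $\beta>0$, since then $\eta(v)=\beta v^\beta/(1-v^\beta)$. It also holds for every positive continuous density with a non-decreasing hazard rate.

\begin{theorem}\label{thm:mono}
Under Assumptions~\ref{ass:tech} and~\ref{ass:elastic}, the following hold for every $F_u$ and every $q_0\in(0,\infty]$.
\begin{enumerate}
\item $R^*(g')\ge R^*(g)$ whenever $0\le g'<g$.
\item If $F_u$ is strictly increasing on $[0,1]$ and $R^*(g)>R^*_\infty$, this inequality is strict.
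\item $\Ropt=R^*(0)=\Pi>R^*_\infty$, and every optimal zero-cap tariff has $f=0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:mono} contains (\ref{eq:old}) and proves the monotonicity of revenue observed in \cite[Fig.~2(a)]{wmx}. An ISP that readjusts its fees loses nothing from any reduction of its cap.

We now describe the readjustment. The idea is to put a shadow price on load and to improve revenue net of this cost in every class simultaneously. Let $\psi(v)=v-\bF(v)/F'(v)$ be the virtual value. Let $w_0\in(0,1)$ maximize $v\bF(v)$, so that $\psi(w_0)=0$. Fix $q<q_0$. For each $w\ge w_0$, define
\[
\kappa=\begin{cases}\psi(w),&w<1,\\ w,&w\ge1,\end{cases}\qquad
\lambda=(1-\sigma)\kappa,\qquad m=(1-\sigma)w,\qquad \ell_z=R_z-\lambda D_z .
\]
Here $\lambda$ is the shadow price, and $m$ is the pay-as-you-go fee that attracts exactly the values above $w$. Write $\pi_r(v)=(v-r)\bF(v)$. For $v\in[0,w]$, put $H(v)=v(v-\kappa)^+F'(v)$, with $H(v)=0$ for $v\le\kappa$.

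\begin{lemma}\label{lem:shape}
Under Assumption~\ref{ass:elastic}, $0\le\kappa\le w$ and the following hold.
\begin{enumerate}
\item $\pi_\kappa$ is strictly increasing on $[0,\min\{w,1\}]$, strictly decreasing from there to $1$, and zero afterwards.
\item $\pi_\lambda$ is non-decreasing on $[0,m]$ and non-increasing on $[w,\infty)$.
\item On $[0,w]$, $H$ is non-decreasing and $H(v)\le v\bF(v)$. If $\kappa=0$, then $H$ is strictly increasing.
\end{enumerate}
\end{lemma}

Given $\theta=(g,f,p)$ and a cap $g'<g$, let $\hat p$ be the point of $[m,w]$ nearest to $p$. Put $h=(mg'-f)^+$ and
\begin{equation}\label{eq:new}
\theta_w=\Big(g',\ \min\{f,mg'\},\ m+\frac{(\hat p-m)\,h}{h+\hat p\,(g-g')}\Big).
\end{equation}

\begin{proposition}\label{prop:exchange}
Under Assumptions~\ref{ass:tech} and~\ref{ass:elastic}, the tariffs $\theta_w$ have the following properties at congestion $q$.
\begin{enumerate}
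\item $\ell_z(\theta_w)\ge\ell_z(\theta)$ for all $w\ge w_0$ and all $z>0$.
\item If $R(\theta_w,q)>0$, this inequality is strict for all but at most one $z\in(g',g)$.
\item For some $w\ge w_0$, we have $D(\theta_w,q)\le D(\theta,q)$ and $\lambda D(\theta_w,q)=\lambda D(\theta,q)$.
\end{enumerate}
\end{proposition}

If the lump sum is high, (\ref{eq:new}) replaces the tariff by the fee $m$ with a minimum bill. If it is low, the lump sum is kept and the overage line is rotated about its intersection with the line $y\mapsto my$. Some users in split classes are cut back to the smaller cap, so the improvement is not obvious. This is where the elasticity condition is used, and the usual regularity condition cannot replace it.

\begin{proposition}\label{prop:regular}
There is an instance of the exponential model, with finite $q_0$, in which $\psi$ is non-decreasing on the support of $F$ and yet $R^*(g')<R^*(g)$ for some $0<g'<g$.
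\end{proposition}

\subsection{Global Optimality in a Monopoly}

We now allow any continuous $F$. If users of total desirable demand $x$ subscribe and consume fully, then congestion solves $xs(q)=L(q)$. We call $x$ the \emph{offered load}. The function $X(q)=L(q)/s(q)$ increases strictly and continuously from $0$ to $\infty$. Define
\[
B(x)=\big(s(X^{-1}(x))-s_0\big)^+,\qquad n(v)=\bar u\bF(v).
\]
Thus $B(x)$ is the ISP's advantage over the free provider, and $n(v)$ is the load offered by the values above $v$.

\begin{proposition}\label{prop:reduce}
We have $\Pi=\max_v vn(v)B(n(v))>0$ and
\begin{equation}\label{eq:key}
v\,xB(x)\le\Pi\qquad\text{whenever }0\le x\le n(v).
\end{equation}
For every outcome with positive revenue there is a random variable $W\in[0,1]$ such that
\begin{equation}\label{eq:reduce}
\E t\le\E[Wn(W)]\;B\big(\E\,n(W)\big).
\end{equation}
If the outcome comes from a tariff $(0,f,p)$ with $f>0$, then $W$ has no atom in $[0,1)$.
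\end{proposition}

Proposition~\ref{prop:reduce} says that a mechanism can do no better than randomize the admission threshold. In a monopoly, $1/B(x)$ is the factor by which the network slows down under offered load $x$. Its curvature decides whether randomization can help.

\begin{theorem}\label{thm:monopoly}
Let $q_0=\infty$, and fix $s$ and $L$ satisfying Assumption~\ref{ass:tech}. The following are equivalent.
\begin{enumerate}
\item The slowdown $1/B$ is concave on $[0,1]$.
\item $\Ropt=\Pi$ for all continuous $F_u$ and $F$.
\item $R^*(g)\le R^*(0)$ for all $g$ and all continuous $F_u$ and $F$.
\end{enumerate}
If $1/B$ is strictly concave, every optimal zero-cap tariff has $f=0$. In the exponential model, $1/B$ is strictly concave for every $c>0$.
\end{theorem}

The left inequality of (\ref{eq:old}) always holds, because setting $p=0$ reproduces any flat rate. Theorem~\ref{thm:monopoly} therefore proves all of (\ref{eq:old}) for a monopoly in the exponential model, with no condition on the shape of $F$. The reason is that, by (\ref{eq:key}), the revenue curve lies below a multiple of the slowdown. If the slowdown is concave, the concave envelope of the revenue curve lies below that multiple too.

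\subsection{The Exact Gain from a Cap under Competition}

A free competitor changes the answer. In the exponential model with $q_0<\infty$, define
\[
b(q)=e^{-q}-e^{-q_0},\qquad T(q)=qe^qb(q),\qquad T^*=\max_{0\le q\le q_0}T(q).
\]
Let $q_1$ be the smallest $q\ge0$ with $(1+q)(1-e^{q-q_0})^2\ge T^*$, and set
\begin{equation}\label{eq:Gamma}
\Gamma(q_0)=\max_{q_1\le q\le q_0}\left\{\frac{T(q)}{T^*}+\frac{b(q)}{b(q_1)}\Big(1-\frac{T(q_1)}{T^*}\Big)\right\}.
\end{equation}

\begin{theorem}\label{thm:gap}
In the exponential model with $0<q_0<\infty$, the following hold.
\begin{enumerate}
\item $\Ropt\le\Gamma(q_0)\,\Pi$ for every $c>0$ and all continuous $F_u$ and $F$.
\item The supremum of $R^*(g)/R^*(0)$ over $g$, $c$, $F_u$ and $F$ equals $\Gamma(q_0)$.
\item $1<\Gamma(q_0)\le\min\{25/16,\ 1+1/T^*\}$. Moreover, $\Gamma(q_0)\to25/16$ as $q_0\to0$, and $\Gamma(q_0)\to1$ as $q_0\to\infty$.
\end{enumerate}
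\end{theorem}

Theorem~\ref{thm:gap} is the sharp distribution-free form of (\ref{eq:old}). The inequality $R^*(g)\le R^*(0)$ fails for some distributions at every finite $q_0$, but pay-as-you-go always earns at least $64\%$ of the optimal revenue. At the level $q_0=1$ used in \cite[Fig.~2]{wmx}, formula (\ref{eq:Gamma}) gives $\Gamma\approx1.38$.

In the worst case, a single capped tariff approaches the performance of the best mechanism. It admits light users at a low average price and charges heavy users a high one. A zero-cap tariff cannot imitate this, since its average price never rises with volume.

\section{Welfare-Optimal Pricing}\label{sec:welfare}

As in \cite{wmx}, we study welfare in a monopoly. Let $S(\theta)=\E[vy]$, where $y$ is equilibrium usage, and let $S^\circ(g)=\sup_{f,p}S(g,f,p)$. Theorem~4 of \cite{wmx} states the analogue of (\ref{eq:old}) for $S^\circ$, under the same parametric assumptions. We obtain monotonicity, and we need neither independence nor a common scaling factor.

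\begin{theorem}\label{thm:welfare}
Let $q_0=\infty$, let $L$ be as in Assumption~\ref{ass:tech}, and let $(u,v)$ have any joint density on $[0,1]^2$. Let the achievable demand be any continuous function $\rho(u,q)\in[0,u]$ that is non-increasing in $q$ and tends to $0$ as $q\to\infty$. For every $\theta=(g,f,p)$ and $0\le g'\le g$, there is $w\in[0,1]$ such that
\[
\theta'=(g',\ \min\{f,wg'\},\ w)
\]
has the same equilibrium congestion as $\theta$ and satisfies $S(\theta')\ge S(\theta)$. Hence $S^\circ$ is non-increasing, and $S^\circ(0)$ is the supremum of welfare over pay-as-you-go tariffs.

If also $u$ and $v$ are independent, and $F$ has a positive density on $(0,1)$ with non-decreasing $\psi$, then $R(\theta')\ge R(\theta)$.
\end{theorem}

The new tariff moves traffic from values below $w$ to values above $w$. Under the additional conditions, a monopolist can therefore comply with any reduction of the cap without lowering either revenue or welfare. The last statement also shows that the competitor in Proposition~\ref{prop:regular} plays a real role.

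\section{Conclusions}

We have strengthened the comparison of extreme caps in \cite{wmx} in two directions. Under increasing elasticity, optimal revenue is monotone over all caps. For arbitrary continuous value distributions in the exponential model, pay-as-you-go is exactly optimal in a monopoly and is within the sharp factor $\Gamma(q_0)\le25/16$ against a free competitor. These revenue results assume that demand and value are independent and that the competitor does not react. We do not claim that increasing elasticity is necessary for monotonicity, and a full characterization remains open.

\appendix

\noindent\textbf{Proof of Lemma~\ref{lem:response}:}
A subscriber consumes $z$ if $v>p$ and $\min\{z,g\}$ if $0<v<p$. Relative to the free provider, consuming $z$ gains $(1-\sigma)z(v-\omega)$. This settles the case $z\le g$. For $z>g$, stopping at the cap gains $v(g-\sigma z)-f$, and the two gains agree at $v=p$.

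If $\omega\ge p$, the gain from stopping is nonpositive at $v=0$ and at $v=p$, and hence between them. So only users with $v>\omega$ gain. If $\omega<p$, the gain from stopping changes sign at $a<p$, and all users with $v>p$ gain.

A class has ties of positive measure only if $f=0$ and $g=\sigma z$. For $\sigma>0$ this concerns a single class. For $\sigma=0$, both tied choices have zero usage and zero payment. \QEDA

\noindent\textbf{Proof of Lemma~\ref{lem:eq}:}
At any $(\theta,q)$, almost every user has a unique optimal usage and payment, and these are continuous at $(\theta,q)$. Dominated convergence gives continuity.

Lowering $q$ raises achievable demand and leaves the outside option $vus_0$ unchanged. So subscribers stay, and they use and pay no less. Raising $g$, or lowering $f$ or $p$, likewise keeps all subscribers and does not reduce their usage.

The function $D(\theta,\cdot)-L$ is continuous, strictly decreasing, and nonnegative at $0$. If it is nonpositive at $q$, it has a unique zero $q'\le q$, and $R(\theta,q')\ge R(\theta,q)$.

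For attainment, assume $R^*(g)>0$. We may restrict to $f,p\le1$. Revenue is at most $s(q)-s_0$, so the equilibria of a maximizing sequence stay in a compact subset of $[0,q_0)$. By continuity, a limit point is an optimal tariff together with its equilibrium. \QEDA

\noindent\textbf{Proof of Theorem~\ref{thm:mono}:}
We use Lemma~\ref{lem:shape} and Propositions~\ref{prop:exchange} and~\ref{prop:reduce}, whose proofs below do not depend on this theorem.

1) Let $\theta$ be optimal for cap $g$. We may assume $R(\theta)>0$, so that $\theta$ has an equilibrium $q<q_0$. Take $w$ from part~3 of Proposition~\ref{prop:exchange}. Averaging part~1 over classes gives $R(\theta_w,q)\ge R(\theta,q)$, because the terms in $\lambda$ cancel. Also $D(\theta_w,q)\le L(q)$. Lemma~\ref{lem:eq} now gives $R^*(g')\ge R(\theta_w,q)\ge R^*(g)$.

2) If $g\ge s(q)$, nobody exceeds the cap, and the flat rate $f$ has the same equilibrium and revenue. So $R^*(g)>R^*_\infty$ implies $g<s(q)$, and the classes in $(g',g)$ have positive mass. Since $R(\theta_w,q)>0$, part~2 of Proposition~\ref{prop:exchange} makes the averaged inequality strict.

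3) Take an outcome with positive revenue, and let $W$ be as in (\ref{eq:reduce}). Choose $w\in[w_0,1)$ with $n(w)=\min\{n(w_0),\E\,n(W)\}$. Either $\kappa=0$ or $n(w)=\E\,n(W)$. By Lemma~\ref{lem:shape},
\[
\E[Wn(W)]=\bar u\,\E\pi_\kappa(W)+\kappa\,\E\,n(W)\le\bar u\,\pi_\kappa(w)+\kappa n(w)=wn(w),
\]
with equality only if $W=w$ almost surely. As $B$ is non-increasing, $\E t\le wn(w)B(n(w))\le\Pi$. Hence $\Ropt=R^*(0)=\Pi$. For a zero-cap tariff with $f>0$, the variable $W$ has no atom at $w$, so the revenue is strictly below $\Pi$. A flat rate is the zero-cap tariff $(0,f,0)$, and $R^*_\infty$ is attained. Thus $R^*_\infty<\Pi$. \QEDA

\noindent\textbf{Proof of Lemma~\ref{lem:shape}:}
On $(0,1)$ we have $\pi_r'(v)=F'(v)(r-\psi(v))$. The ratio $\psi(v)/v=1-1/\eta(v)$ is strictly increasing, less than $1$, and zero at $w_0$. Hence $0\le\kappa\le w$. Moreover, $\psi(v)<v\kappa/w$ for $v<\min\{w,1\}$, and $\psi(v)>v\kappa/w$ for $w<v<1$. Parts 1 and 2 follow, since $m\kappa/w=\lambda\le\kappa$.

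If $w\ge1$, then $H=0$. Otherwise $H=\eta\,\pi_\kappa^+$, which is non-decreasing by part~1, and strictly increasing if $\kappa=0$. Finally, $\pi_\kappa'(v)\ge0$ means $(v-\kappa)F'(v)\le\bF(v)$, so $H(v)\le v\bF(v)$. \QEDA

\noindent\textbf{Proof of Proposition~\ref{prop:exchange}:}
For any $\kappa\ge0$ and $\lambda=(1-\sigma)\kappa$, formulas (\ref{eq:pooled}) and (\ref{eq:split}) give
\begin{align}
\text{pooled:}\quad \ell_z&=(1-\sigma)z\,\pi_\kappa(\omega),\label{eq:lp}\\
\text{split:}\quad \ell_z&=(f-\lambda g)\bF(a)+(z-g)\pi_\lambda(p)\label{eq:ls}\\
&=(g-\sigma z)\pi_\kappa(a)+(z-g)\pi_\kappa(p)-\kappa\sigma(z-g)\big[\bF(a)-\bF(p)\big].\label{eq:ls2}
\end{align}
By Lemma~\ref{lem:shape}, a pooled class weakly improves when $\omega$ moves toward $w$. By (\ref{eq:lp}) and (\ref{eq:ls2}), every tariff satisfies $\ell_z\le(1-\sigma)z\,\pi_\kappa(w)$. We prove parts 1 and 2 in two cases.

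\smallskip
\emph{Case A: $f\ge mg'$.} Here $\theta_w=(g',mg',m)$, and every class is pooled. A class $z\ge g'$ has threshold $w$, so it attains the upper bound. A class $z<g'$ has threshold $mg'/((1-\sigma)z)$, which lies between $w$ and its old threshold $f/((1-\sigma)z)$. This proves part~1.

All new thresholds are at least $w$, so positive revenue implies $w<1$. The old threshold of a class $z\in(g',g)$ differs from $w$ unless $z=f/m$. This proves part~2.

\smallskip
\emph{Case B: $f<mg'$.} We deform $\theta$ into $\theta_w$ in two steps, during which no $\ell_z$ decreases.

\emph{Step 1: move $p$ to $\hat p$.} Only classes $z>g$ are affected. Suppose $p<m$, so that we raise $p$. A split class improves by (\ref{eq:ls}) and Lemma~\ref{lem:shape}. In a pooled class $\omega$ rises, and it stays at most $w$ because $f+p(z-g)\le mz$. Suppose instead that $p>w$, so that we lower $p$. A split class again improves by (\ref{eq:ls}). In a pooled class $\omega$ falls, and $\omega\ge p\ge w$. Each class changes type at most once. At that point $a=p=\omega$, so (\ref{eq:lp}) and (\ref{eq:ls}) agree.

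\emph{Step 2: lower the cap.} Put $k=(\hat p-m)/(\hat pg-f)$. Since $f<mg$, we have $0\le k<1/g$. As $\gamma$ decreases from $g$ to $g'$, use the tariff $(\gamma,f,p(\gamma))$ with
\[
p(\gamma)=\frac{m-kf}{1-k\gamma}=m+k\,\frac{m\gamma-f}{1-k\gamma}.
\]
This path starts at $(g,f,\hat p)$ and ends at $\theta_w$. Along it, $p(\gamma)$ is non-decreasing in $\gamma$ and $m\le p(\gamma)\le w$. A class does not change while $\gamma\ge z$. For $\gamma<z$,
\begin{equation}\label{eq:rotate}
(1-\sigma)z\,(\omega-w)=(kz-1)\,\frac{m\gamma-f}{1-k\gamma}.
\end{equation}
The last fraction is positive and strictly increasing in $\gamma$. So $\omega$ moves toward $w$ as $\gamma$ decreases, and the class improves while it is pooled.

Suppose the class is split. Then $\omega<p\le w$, so $kz<1$ by (\ref{eq:rotate}). Hence $\tau=k(z-\gamma)/(1-k\gamma)$ lies in $[0,1)$, and $(z-\gamma)\,dp/d\gamma=\tau p$. Differentiating (\ref{eq:ls}), with $a=f/(\gamma-\sigma z)$, gives
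\[
\frac{d\ell_z}{d\gamma}=-\lambda\bF(a)+aF'(a)\Big(a-\frac{\lambda\gamma}{\gamma-\sigma z}\Big)-\pi_\lambda(p)+\tau p\,\pi_\lambda'(p).
\]
The second term is absent if $f=0$, and the last is absent if $k=0$. The formula holds except at the at most two points where $a$ or $p$ crosses $1$, and $\ell_z$ is continuous at those points.

Since $\gamma-\sigma z\le(1-\sigma)\gamma$, the second term is at most $aF'(a)(a-\kappa)\le H(a)$. Since $p\ge m\ge\lambda$ and $\lambda\le\kappa$, we have $p-\lambda\ge(p-\kappa)^+$. Thus $p\,\pi_\lambda'(p)\le p\bF(p)-H(p)$. Collecting terms,
\begin{equation}\label{eq:deriv}
\frac{d\ell_z}{d\gamma}\le-\lambda\big[\bF(a)-\bF(p)\big]-\big[H(p)-H(a)\big]-(1-\tau)\big[p\bF(p)-H(p)\big].
\end{equation}
All three brackets are nonnegative by Lemma~\ref{lem:shape}, because $a<p\le w$. So the class also improves while it is split.

It remains to check the changes of type. The value $\ell_z$ is continuous at $\gamma=z$. Below that point, the class is split while $p(\gamma)(\gamma-\sigma z)>f$ and is pooled from then on. If $f>0$, then $a=p=\omega$ at the switch, and $\ell_z$ is continuous. If $f=0$, the switch occurs at $\gamma=\sigma z$, where $\ell_z$ jumps upward by $\lambda\gamma F(p)\ge0$. This proves part~1.

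For part~2, note that $\theta_w$ charges at least $(f/g')y$ for $y$ units. No user pays more than $v(y-\sigma z)\le(1-\sigma)y$. Positive revenue therefore implies $f\le(1-\sigma)g'$. Take $z\in(g',g)$ and $\gamma$ just below $z$. Then $\omega$ is close to $f/((1-\sigma)z)<\min\{w,1\}$, and so is $a$ if the class is split. A pooled class improves strictly by (\ref{eq:rotate}). For a split class, the first term of (\ref{eq:deriv}) is negative if $\lambda>0$, and the second is negative if $\lambda=0$.

\smallskip
\emph{Part 3.} If $D(\theta_{w_0},q)\le D(\theta,q)$, take $w=w_0$, for which $\lambda=0$. Otherwise consider large $w$. If $g'>0$, then $\theta_w=(g',f,m)$ with $m\ge p$. If $g'=0$, then $\theta_w$ carries no load. In both cases $D(\theta_w,q)\le D(\theta,q)$. Since $\theta_w$ is continuous in $w$, some $w$ gives equality. \QEDA

\noindent\textbf{Proof of Proposition~\ref{prop:regular}:}
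We measure values on $[0,9]$; dividing all values and fees by $9$ restores the normalization. Let
\[
\bF(v)=\frac1{4(v-1)}\ \text{ on }[5/4,5],\qquad \bF(v)=\frac{9-v}{64}\ \text{ on }[5,9].
\]
The virtual value is $1$ on the first interval and $2v-9$ on the second, so it is non-decreasing. Also $\pi_1(v)\le1/4$, with equality exactly on $[5/4,5]$. Light users have $u$ uniform on $[1/200,4/200]$ and contribute $1\%$ of $\bar u$. The other users are heavy, with $u$ uniform on $[1/2,1]$. Set $q_0=1/7+\ln2$ and $c=7\bar ue^{-1/7}/12$.

Apply (\ref{eq:lp}) and (\ref{eq:ls2}) with $\kappa=1$. A tariff with equilibrium $q$ earns at most
\[
G(q)=\tfrac14\bar u\,(e^{-q}-e^{-q_0})+cq\,(1-e^{q-q_0}).
\]
Equality holds exactly when almost all classes are pooled with $\omega\in[5/4,5]$. Indeed, a split class with $a,p\in[5/4,5]$ loses strictly through the last term of (\ref{eq:ls2}).

The function $e^qG'(q)=-\bar u/4+ce^q(1-(1+q)e^{q-q_0})$ vanishes at $q=1/7$. Its derivative $ce^q(1-(3+2q)e^{q-q_0})$ is negative, since $q_0<\ln3$. So $1/7$ is the unique maximizer of $G$. At this level $\sigma=1/2$, and the equilibrium condition for pooled classes is
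\begin{equation}\label{eq:share}
\E[u\bF(\omega)]/\bar u=1/12 .
\end{equation}

Let $z_1=e^{-1/7}/200$. Take $g=4z_1$, $f=5z_1/2$ and $p\in[1,5/2]$. Light classes are pooled with $\omega\in[5/4,5]$. Heavy classes have $z\ge25g$, so $\omega\in[1.92p,2p]\subset[5/4,5]$, and they are pooled too. The left side of (\ref{eq:share}) is at least $0.99/4>1/12$ at $p=1$. It is at most $0.01+1/15.2<1/12$ at $p=5/2$. Some $p$ therefore satisfies (\ref{eq:share}), and $R^*(g)=G(1/7)$.

Now let $g'=3z_1$, and suppose that $(g',f',p')$ earns $G(1/7)$. The condition $\omega\le5$ for classes near $z_1$ gives $f'\le5z_1/2=5g'/6$. Pooling of the classes just above $g'$ gives $p'\le2f'/g'\le5/3$. Every heavy class then has $\omega\le10/3$. So the left side of (\ref{eq:share}) is at least $0.99\cdot3/28>1/12$, a contradiction. Since $R^*(g')$ is attained, $R^*(g')<R^*(g)$. \QEDA

\noindent\textbf{Proof of Proposition~\ref{prop:reduce}:}
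Under $(0,0,p)$, all classes are pooled with the same threshold $v=p/(1-\sigma)$. Equilibrium means $X(q)=n(v)$, and the revenue is $vn(v)B(n(v))$. Conversely, each $v$ with $B(n(v))>0$ arises in this way, with $q=X^{-1}(n(v))$ and $p=(1-\sigma)v$. This proves the formula for $\Pi$, which is positive because $B(x)>0$ for small $x$. If $0<x\le n(v)$, then $x=n(v')$ for some $v'\ge v$. This gives (\ref{eq:key}).

Consider an outcome with positive revenue. Then $q<q_0$, since otherwise $t\le v\Delta\le0$. For $v>0$ we have $\Delta\ge t/v\ge0$. Since $\alpha u\ge y/s$,
\[
\Delta\le(1-\sigma)y\le u(s-s_0).
\]
By the standard envelope argument \cite{myerson}, the constraints of Definition~\ref{def:mech} imply that $\Delta(u,\cdot)$ is non-decreasing and that
\[
t(u,v)\le v\Delta(u,v)-\int_0^v\Delta(u,v')\,dv' .
\]
Let $\xi(v)=\E_u\Delta(u,v)/(\bar u(s-s_0))$. This is a non-decreasing function from $(0,1]$ to $[0,1]$. Choose $W\in[0,1]$ with $\Pr(W\le v)=\xi(v)$ at all continuity points $v\in(0,1)$. At these points, $v\xi(v)-\int_0^v\xi=\E[W\mathbf 1_{\{W\le v\}}]$. Integrating against $F$, and using independence, gives
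\[
\E t\le(s-s_0)\,\E[Wn(W)],\qquad L(q)=\E y\ge\frac{\E\Delta}{1-\sigma}=s\,\E\,n(W).
\]
The second inequality says $X(q)\ge\E\,n(W)$. Hence $s-s_0\le B(\E\,n(W))$, which proves (\ref{eq:reduce}).

Under $(0,f,p)$, every class is pooled with threshold
\begin{equation}\label{eq:zerocap}
\omega(u)=\frac{p+f/(us)}{1-\sigma}.
\end{equation}
Then $W$ has the law of $\min\{\omega(u),1\}$ when $u$ is drawn from $u\,dF_u/\bar u$. If $f>0$, then $\omega$ is strictly decreasing, so this law has no atom below $1$. \QEDA

The lower bounds in Theorems~\ref{thm:monopoly} and~\ref{thm:gap} use the following estimate.

\begin{lemma}\label{lem:narrow}
Let $\epsilon>0$. If the users with $u<1/(1+\epsilon)$ contribute a fraction $\delta<1$ of $\bar u$, then $R^*(0)\le\big(1+\epsilon+\delta/(1-\delta)\big)\Pi$.
\end{lemma}

\noindent\textbf{Proof:}
Call these users light and the others heavy. Consider a zero-cap tariff with equilibrium $q$ and thresholds (\ref{eq:zerocap}). Put $x=X(q)=\E[u\bF(\omega(u))]$. The revenue is $B(x)\,\E[u\,\omega(u)\bF(\omega(u))]$.

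Since $\omega$ is non-increasing, $x\le n(\omega(1))$. Heavy users have $\omega(u)\le(1+\epsilon)\omega(1)$. By (\ref{eq:key}), they pay at most $(1+\epsilon)\omega(1)xB(x)\le(1+\epsilon)\Pi$ in total.

If a light class has threshold $v$, then every heavy class has threshold at most $v$. So $x\ge x'$, where $x'=(1-\delta)n(v)$. By (\ref{eq:key}),
\[
vn(v)B(x)\le\frac{vx'B(x')}{1-\delta}\le\frac{\Pi}{1-\delta}.
\]
Integrating over the light classes with weight $u/\bar u$ bounds their total payment by $\delta\Pi/(1-\delta)$. \QEDA

\noindent\textbf{Proof of Theorem~\ref{thm:monopoly}:}
Assume 1). By (\ref{eq:key}) and Jensen's inequality,
\[
\E[Wn(W)]\le\Pi\;\E\frac1{B(n(W))}\le\frac{\Pi}{B(\E\,n(W))}.
\]
With (\ref{eq:reduce}), this proves 2). Under strict concavity, equality in the second step forces $n(W)$ to be constant, and equality in the first then forces $W$ to be a constant below $1$. By Proposition~\ref{prop:reduce}, no zero-cap tariff with $f>0$ is optimal. In the exponential model, the slowdown $r=e^q$ satisfies $x=cr\ln r$. This is strictly convex and increasing for $r\ge1$, so $r$ is strictly concave in $x$.

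Clearly 2) implies 3). Now suppose that 1) fails. There are $0<x_1<x_2<1$ and $\nu\in(0,1)$ such that $x=\nu x_1+(1-\nu)x_2$ satisfies
\[
\Lambda:=B(x)\Big[\frac{\nu}{B(x_1)}+\frac{1-\nu}{B(x_2)}\Big]>1 .
\]
Put $v_i=\zeta/(x_iB(x_i))$, where $\zeta$ is chosen so that $v_1=1/2$. The function $xB(x)=L(X^{-1}(x))$ is strictly increasing, so $v_2<v_1$.

For small $\epsilon>0$, let $u$ be uniform on $[1/(1+\epsilon),1]$, so that $\bar u>x_2$. Let $F$ spread mass $x_1/\bar u$ uniformly on $[v_1,(1+\epsilon)v_1]$, mass $(x_2-x_1)/\bar u$ on $[v_2,(1+\epsilon)v_2]$, and the rest on $[0,\epsilon v_2]$. Checking each interval in the formula for $\Pi$ gives $\Pi\le(1+\epsilon)\zeta$ for small $\epsilon$. By Lemma~\ref{lem:narrow}, $R^*(0)\le(1+\epsilon)^2\zeta$.

Take $q=X^{-1}(x)$, so that $s=B(x)$. Use the tariff $g=(1-\nu)\bar us$, $f=v_2g$, $p=v_1$. For small $\epsilon$, all classes are split with $a=v_2$. By (\ref{eq:split}), the load is $s[(1-\nu)x_2+\nu x_1]=L(q)$, and the revenue is $s[(1-\nu)v_2x_2+\nu v_1x_1]=\Lambda\zeta$. So 3) fails once $(1+\epsilon)^2<\Lambda$. \QEDA

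\noindent\textbf{Proof of Theorem~\ref{thm:gap}:}
The function $T$ is strictly concave. Its maximizer $q^*$ satisfies $e^{q^*-q_0}=1/(1+q^*)$, so $T^*=(q^*)^2/(1+q^*)$. The function $J(q)=(1+q)(1-e^{q-q_0})^2$ is strictly log-concave on $[0,q_0)$, and
\[
J(q^*)=T^*,\qquad(\ln J)'(q^*)=\frac1{1+q^*}-\frac2{q^*}<0 .
\]
Hence $q_1<q^*$ and $J>T^*$ on $(q_1,q^*)$. If $q_1>0$, then $J$ increases on $[0,q_1]$ and $J(q_1)=T^*$.

\smallskip
\emph{Part 1.} Write $x=qe^q$, and define $x_1$ and $x^*$ from $q_1$ and $q^*$ in the same way. The offered load at congestion $q$ is $cx$. For $q\le q_0$ we have $B(cx)=b(q)$ and $cxB(cx)=cT(q)$. Define
\[
\phi(x)=1/b(q)\ \text{ for }x\le x^*,\qquad\phi(x)=x/T^*\ \text{ for }x\ge x^* .
\]
Applying (\ref{eq:key}) at the load $\min\{n(v),cx^*\}$ gives $vn(v)\le\Pi\,\phi(n(v)/c)$.

For $x\le x^*$ we have $\phi'(x)=1/J(q)$. Let $\bar\phi$ equal $\phi$ on $[0,x_1]$ and equal $\phi(x_1)+(x-x_1)/T^*$ beyond $x_1$. By the properties of $J$, the function $\bar\phi$ is concave, and $\bar\phi>\phi$ on $(x_1,\infty)$. Jensen's inequality and (\ref{eq:reduce}) give
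\[
\Ropt\le\Pi\max_{0\le q\le q_0}b(q)\,\bar\phi(qe^q).
\]
The product equals $1$ for $q\le q_1$, and it equals the expression in (\ref{eq:Gamma}) for $q\ge q_1$. This proves part~1. At $q=q^*$ the product exceeds $1$, so $\Gamma>1$.

\smallskip
\emph{Part 2.} Part~1 gives $R^*(g)\le\Gamma R^*(0)$. For the converse, let $q$ attain the maximum in (\ref{eq:Gamma}). Since $\Gamma>1$, we have $q_1<q<q_0$. Choose $q_2$ with $q_1<q_2<\min\{q,q^*\}$, and put
\[
x=qe^q,\quad x_2=q_2e^{q_2},\quad s=e^{-q},\quad\sigma=e^{q-q_0},\quad\zeta=\frac{T(q_2)}2,\quad v_H=\frac{\zeta}{T(q_2)},\quad v_L=\frac{\zeta}{T^*}.
\]
Let $\epsilon>0$ be so small that $\epsilon<\sigma$ and $(1+\epsilon)v_L<(1-\epsilon)v_H$.

Heavy users have $u$ uniform on $[1/(1+\epsilon),1]$. Light users have $u$ uniform on $[u_L,(1+\epsilon)u_L]$, where $u_L=\epsilon/(1+\epsilon)^2$, and they contribute the fraction $\delta=\epsilon(1-x_2/x)$ of $\bar u$. Set $c=\epsilon\bar u/x$, so that $\delta\bar u=c(x-x_2)$. Let $F$ spread mass $cx_2/\bar u$ uniformly on $[v_H,(1+\epsilon)v_H]$ and the rest on $[v_L,(1+\epsilon)v_L]$.

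For $v\le(1+\epsilon)v_L$ we have $n(v)B(n(v))\le cT^*$. For larger $v$ we have $n(v)\le cx_2$, so $n(v)B(n(v))\le cT(q_2)$. Hence $\Pi\le(1+\epsilon)c\zeta$. By Lemma~\ref{lem:narrow},
\begin{equation}\label{eq:R0}
R^*(0)\le\Big(1+\epsilon+\frac{\epsilon}{1-\epsilon}\Big)(1+\epsilon)\,c\zeta .
\end{equation}

At congestion $q$, consider the tariff
\[
g=(1+\epsilon)u_Ls,\qquad f=(1-\sigma)v_Lu_Ls,\qquad p=(1-\sigma)v_H .
\]
Light classes are pooled with $\omega\in[v_L/(1+\epsilon),v_L]$, so all their users subscribe. Heavy classes have $g\le\epsilon z$, and $f\le pg$. So they have $\omega\in[(1-\epsilon)v_H,v_H]$. This threshold exceeds $p$, so they are pooled, and exactly their high-value users subscribe. The load is
\[
s\big[\delta\bar u+(1-\delta)cx_2\big]\le scx=L(q).
\]
By Lemma~\ref{lem:eq} and (\ref{eq:pooled}),
\[
R^*(g)\ge b(q)\Big[\frac{v_L\delta\bar u}{1+\epsilon}+(1-\epsilon)v_H(1-\delta)cx_2\Big]
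\ge(1-\epsilon)^2c\zeta\,b(q)\Big[\frac{x-x_2}{T^*}+\frac1{b(q_2)}\Big].
\]
Divide by (\ref{eq:R0}), let $\epsilon\to0$, and then let $q_2\to q_1$. The lower bound on the ratio tends to $b(q)\bar\phi(x)=\Gamma$.

\smallskip
\emph{Part 3.} We first show that $\Ropt\le25\Pi/16$ in every instance. By part~2, this gives $\Gamma\le25/16$. The offered load $-c\ln(s)/s$ is convex and decreasing in $s\in(0,1]$. Its inverse is therefore convex, and so is $B$.

Take $W$ from (\ref{eq:reduce}), and put $\bar x=\E\,n(W)$, so that $B(\bar x)>0$. Write the tangent to $B$ at $\bar x$ as $x\mapsto A(1-x/M)$, where $A>0$ and $M>\bar x$. This line lies below $B$. Apply (\ref{eq:key}) at the load $\min\{n(v),M/2\}$. If $n(v)\le M/2$, we get $vn(v)\le(\Pi/A)(1+2n(v)/M)$. Otherwise we get $vn(v)\le(\Pi/A)\,4n(v)/M$. In both cases $vn(v)\le(\Pi/A)(1+4n(v)/M)$. Hence
\[
\E t\le\Pi\Big(1+\frac{4\bar x}M\Big)\Big(1-\frac{\bar x}M\Big)\le\frac{25}{16}\,\Pi .
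\]

Next, (\ref{eq:Gamma}) gives $\Gamma\le2-T(q_1)/T^*$. If $q_1=0$, then $T^*\le J(0)<1$, so $\Gamma\le1+1/T^*$. If $q_1>0$, then $T^*=J(q_1)\le1+q_1$ and $T(q_1)/T^*\ge q_1/(1+q_1)$. This again gives $\Gamma\le1+1/T^*$. As $q_0\to\infty$, we have $T^*\ge T(q_0/2)\to\infty$, so $\Gamma\to1$.

As $q_0\to0$, we have $T^*\sim q_0^2/4$ and $J(0)\sim q_0^2$, so eventually $q_1=0$. At $q=3q_0/8$, the expression in (\ref{eq:Gamma}) tends to $15/16+5/8=25/16$. \QEDA

\noindent\textbf{Proof of Theorem~\ref{thm:welfare}:}
As in Lemma~\ref{lem:eq}, the load is continuous in the tariff and in $q$, and it is non-increasing in $q$. It tends to $0$ as $q\to\infty$, so every tariff has a unique equilibrium. Fix the equilibrium $q$ of $\theta$. For a user with $z=\rho(u,q)$, let $y$ and $y'$ be her usages at congestion $q$ under $\theta$ and $\theta'$. We claim that for every $w\in[0,1]$,
\begin{equation}\label{eq:cross}
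(v-w)(y'-y)\ge0\quad\text{almost everywhere}.
\end{equation}
We may assume $z>0$ and ignore ties.

Suppose $v<w$ and $y'>0$. Then $y'=\min\{z,g'\}$, and $\min\{f,wg'\}<vy'<wg'$. Hence $f<vy'$. The user therefore subscribes under $\theta$, and $y\ge\min\{z,g\}\ge y'$.

Suppose $v>w$. If $z\ge g'$, then $\theta'$ charges at most $wz<vz$ for $z$ units, so $y'=z\ge y$. If $z<g'$, then $\theta'$ charges at most $f$ for $z$ units, so $y>0$ implies $y'=z$. This proves (\ref{eq:cross}).

By (\ref{eq:cross}), $\E y'\ge\E y$ at $w=0$ and $\E y'\le\E y$ at $w=1$. By continuity, some $w$ gives $\E y'=\E y$. Then $q$ is the equilibrium of $\theta'$, and
\[
S(\theta')-S(\theta)=\E[(v-w)(y'-y)]\ge0 .
\]
For $g'=0$, the tariff $\theta'$ is pay-as-you-go.

Under the additional conditions, a user of value $0$ has utility $0$, and Myerson's identity \cite{myerson} gives $R(\theta)=\E[\psi(v)y]$ and $R(\theta')=\E[\psi(v)y']$. If $w\in\{0,1\}$, then (\ref{eq:cross}) and the equality of loads imply $y'=y$ almost everywhere. Otherwise,
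\[
R(\theta')-R(\theta)=\E\big[(\psi(v)-\psi(w))(y'-y)\big]\ge0
\]
by (\ref{eq:cross}). \QEDA

\begin{thebibliography}{99}

\bibitem{wmx}
X.~Wang, R.~T.~B. Ma, and Y.~Xu, ``The role of data cap in optimal two-part network pricing,'' arXiv:1503.01514, corrected version of the paper in \emph{Proc. WWW}, 2015.

\bibitem{oi}
W.~Y. Oi, ``A Disneyland dilemma: Two-part tariffs for a Mickey Mouse monopoly,'' \emph{Quarterly Journal of Economics}, vol.~85, no.~1, pp.~77--96, 1971.

\bibitem{fibich}
G.~Fibich, R.~Klein, O.~Koenigsberg, and E.~Muller, ``Optimal three-part tariff plans,'' \emph{Operations Research}, vol.~65, no.~5, pp.~1177--1189, 2017.

\bibitem{bg}
H.~K. Bhargava and M.~Gangwar, ``On the optimality of three-part tariff plans: When does free allowance matter?'' \emph{Operations Research}, vol.~66, no.~6, pp.~1517--1532, 2018.

\bibitem{wgh}
Z.~Wang, L.~Gao, and J.~Huang, ``Exploring time flexibility in wireless data plans,'' arXiv:1808.10569, 2018.

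\bibitem{mv}
A.~Malakhov and R.~V. Vohra, ``An optimal auction for capacity constrained bidders: A network perspective,'' \emph{Economic Theory}, vol.~39, no.~1, pp.~113--128, 2009.

\bibitem{dhp}
N.~R. Devanur, N.~Haghpanah, and C.-A. Psomas, ``Optimal multi-unit mechanisms with private demands,'' arXiv:1704.05027, 2017.

\bibitem{myerson}
R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1, pp.~58--73, 1981.

\bibitem{br}
J.~Bulow and J.~Roberts, ``The simple economics of optimal auctions,'' \emph{Journal of Political Economy}, vol.~97, no.~5, pp.~1060--1090, 1989.

\bibitem{wilson}
C.~A. Wilson, ``On the optimal pricing policy of a monopolist,'' \emph{Journal of Political Economy}, vol.~96, no.~1, pp.~164--176, 1988.

\bibitem{lm}
S.~Loertscher and E.~V. Muir, ``Monopoly pricing, optimal randomization, and resale,'' \emph{Journal of Political Economy}, vol.~130, no.~3, pp.~566--635, 2022.

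\bibitem{es}
A.~N. Elmachtoub and J.~Shi, ``The power of static pricing for reusable resources,'' arXiv:2302.11723.

\bibitem{bcwz}
D.~Bergemann, Y.~Cai, J.~Wu, and K.~Zabarnyi, ``The near-optimality of two-part tariffs for nonlinear pricing,'' Cowles Foundation Discussion Paper No.~2534, 2026.

\bibitem{lariviere}
M.~A. Lariviere, ``A note on probability distributions with increasing generalized failure rates,'' \emph{Operations Research}, vol.~54, no.~3, pp.~602--604, 2006.

\end{thebibliography}

\end{document}
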